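# SHARP LEARNING THEOREMS FOR THE KACZMARZ–AGMON ALGORITHM ON POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kaczmarz–Agmon algorithm with tolerance $\gamma$ learns a continuous function on $[0,1]$ by polynomials of degree $<m$. Mycielski proved that its excess errors are square summable when $\gamma$ equals the error $\delta$ of best uniform approximation. For $\gamma=\delta>0$ we show that they are summable if $m\le3$, or if the error $\delta$ is attained only on a set with empty interior. For every $m\ge4$ we construct a smooth function for which the exponent 2 cannot be lowered. We also find the tolerance above which the errors stay bounded and below which the worst $n$-th error has order $\sqrt n$.

*Mathematical Reviews subject classification:* Primary: 41; Secondary: 47, 68

*Key words:* projection algorithms, online learning, best uniform approximation

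## 1 Theorems and open problems

Let $m\ge2$, and let $H$ be the space of real polynomials of degree $<m$, with an arbitrary Hilbert norm $\|\cdot\|$. A continuous function $f:[0,1]\to\mathbb R$ is to be learned from its values at inputs $x_0,x_1,\dots\in[0,1]$. Given a tolerance $\gamma\ge0$, let $P_x$ be the nearest point map of $H$ onto the slab
$$\{h\in H:|h(x)-f(x)|\le\gamma\}.$$
A *run* of the algorithm $A_\gamma$ starts at any $f_0\in H$ and continues by $f_{n+1}=P_{x_n}f_n$. Its *errors* and *excess errors* are
$$e_n=f_n(x_n)-f(x_n),\qquad v_n=\max\{0,|e_n|-\gamma\}.$$
Let $p_f\in H$ be the best uniform approximation of $f$, and put
$$\delta=\delta(f)=\|f-p_f\|_\infty,\qquad E=\{x:|f(x)-p_f(x)|=\delta\}.$$
Theorems 5 and 6 of J. Mycielski [9] give the following.

**Theorem 0.** *If $\gamma=\delta$, then $\sum v_n^2<\infty$. If $\gamma>\delta$, then $\sum v_n\le C\|f_0-p_f\|^2/(\gamma-\delta)$, where $C$ depends only on $H$ and its norm.*

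Can the exponent 2, the factor $1/(\gamma-\delta)$, or the restriction $\gamma\ge\delta$ be improved? For finitely many subspaces of a Euclidean space, the steps of any sequence of projections are summable to every positive power (C. S. Güntürk and N. T. Thao [5]). For infinitely many, projections onto a slowly turning line need not even converge (see e.g. [7]). That device is available here when $\delta=0$. When $\delta>0$, however, the constraints that pass through $p_f$ are one-sided, and the answer depends on $m$ and on $E$.

**Theorem 1.** *Let $\delta>0$, and suppose that $m\le3$ or that $E$ has empty interior. Then for every $R>0$ there is a constant $C$ such that, for all $\gamma\ge\delta$, every run of $A_\gamma$ with $\|f_0-p_f\|\le R$ satisfies*
$$\sum_{n=0}^\infty v_n\le C\|f_0-p_f\|.$$

This covers, for example, every real-analytic $f\notin H$. In general, on the other hand, both parts of Theorem 0 are sharp.

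**Theorem 2.** *For every $m\ge4$ and every Hilbert norm on $H$ there is a $C^\infty$ function $f$ with $\delta=1$ that has the following properties.*

*(i) Some run of $A_\delta$ with $f_0=0$ does not converge, and has $\sum v_n^\alpha=\infty$ for all $0<\alpha<2$.*

*(ii) There is a $c>0$ such that, for all small $r>0$, some run of $A_{\delta+r}$ with $f_0=0$ has $\sum v_n\ge c/r$.*

Now we turn to tolerances below $\delta$. If the inputs range over a finite set, then every run is bounded, whatever $\gamma$ is. This follows from the theorem on affine subspaces of [1], [2], [8] and its extension to polyhedra by H. H. Bauschke and T. T. Tung [3]. In adaptive control $\gamma$ is called a dead zone, and it is chosen to dominate the disturbance [10]; without it the parameters can drift [11]. Here the disturbance is the fixed function $f-p_f$ of the input, and the tolerance that is needed can be found exactly.

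Let $S$ be the unit sphere of $H$, and let
$$Z=\{(u,x)\in S\times[0,1]:u(x)=0\}.$$
For $\phi\in C^1(S)$, the gradient $\nabla\phi(u)\in u^\perp$ is a polynomial. We write $D\phi(u,x)$ for its value at $x$, and define
$$\gamma_*=\gamma_*(f)=\inf_{\phi\in C^1(S)}\ \max_{(u,x)\in Z}|D\phi(u,x)-f(x)|.$$
If $\phi(u)=\langle p,u\rangle$, then $D\phi(u,x)=p(x)$ on $Z$. Hence $\gamma_*$ is a seminorm on $C[0,1]$ that vanishes on $H$, and $\gamma_*\le\delta$.

**Theorem 3.** *(i) If $\gamma>\gamma_*$, then every run of $A_\gamma$ is bounded.*

*(ii) If $0\le\gamma<\gamma_*$, then for every $f_0$ there are $c,C>0$ such that, for all large $n$,*
$$c\sqrt n\le\max_{x_0,\dots,x_n}|e_n|\le C\sqrt n.$$
*Moreover, if the inputs are independent with a common distribution whose support is $[0,1]$, then $\sup_n|e_n|=\infty$ almost surely.*

The same number decides exactly when Theorem 0 can be improved to Theorem 1.

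**Theorem 4.** *For $\delta>0$ the following are equivalent:*

*(a) $\gamma_*<\delta$;*

*(b) the conclusion of Theorem 1 holds for $f$;*

*(c) every run of $A_\delta$ converges.*

Finally we compare $\gamma_*$ with $\delta$.

**Theorem 5.** *(i) If $m=2$, then $\gamma_*(f)=0$ for all $f$.*

*(ii) If $m\ge3$, there is a $\kappa>0$, depending only on $H$ and its norm, such that $\kappa\,\delta(f)\le\gamma_*(f)\le\delta(f)$ for all $f$.*

*(iii) If $m\ge3$, the supremum of $\gamma_*(f)/\delta(f)$ over $f\notin H$ is $1$. It is attained if and only if $m\ge4$.*

Thus, for $m\ge3$, no target can be learned with bounded errors on all input sequences using a tolerance below $\kappa\delta$. For $m\ge4$, some targets require the full tolerance $\delta$.

We do not know *whether $\kappa$ can be chosen independently of $m$ and of the norm*. Nor do we know *whether the exponent 2 is sharp for every $f$ with $\gamma_*=\delta>0$*; Theorem 4 shows only that the exponent 1 fails.

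Some of our tools have precedents. Auxiliary functions with gradients adapted to given subspaces were used for products of projections in [6]. The formula for $\gamma_*$ resembles the min-max formula for Mañé's critical value [4]. The use of the Hahn–Banach theorem in Proposition 2 goes back to D. Sullivan [12].

We will use the following notation throughout. For real $x$, define $k_x\in H$ by $\langle h,k_x\rangle=h(x)$. The $k_x$ depend polynomially on $x$, and any $m$ of them, taken at distinct points, are linearly independent. Fix $b,B>0$ with $b\le\|k_x\|\le B$ on $[0,1]$. The map $P_x$ is nonexpansive and moves points parallel to $k_x$, and $P_xh$ is continuous in $(x,h)$. Also
$$v_n=\|k_{x_n}\|\,\|f_{n+1}-f_n\|.\tag{1}$$
For $(u,x)\in Z$ the vector $k_x$ is tangent to $S$ at $u$, and $D\phi(u,x)$ is the derivative of $\phi$ along it. Adding a member of $H$ to both $f$ and $f_0$ translates the run and leaves the errors unchanged. The *polygon* of a run is the path formed by the segments $[f_n,f_{n+1}]$.

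## 2 Proofs of Theorems 1 and 4

In this section $\delta>0$, and we may assume that $p_f=0$. Put $\sigma=f/\delta$, so that $\sigma=\pm1$ on $E$, and let $Z_E=\{(u,x)\in Z:x\in E\}$. Consider the condition

(L) *There is a $\phi\in C^1(S)$ such that $\sigma(x)D\phi(u,x)>0$ on $Z_E$.*

**Proposition 1.** *Condition (L) is equivalent to (a), and it implies (b).*

PROOF. If $|D\phi-f|<\delta$ on $Z$, then $\phi$ satisfies (L). Conversely, let $\phi$ satisfy (L). On the compact subset of $Z$ where $\sigma D\phi\le0$, the maximum of $|f|$ is less than $\delta$. On the rest of $Z$, the functions $f$ and $D\phi$ have the same nonzero sign. Hence $|tD\phi-f|<\delta$ on $Z$ for small $t>0$, which gives (a).

To prove (b), take a run of $A_\gamma$ with $\gamma\ge\delta$ and $\|f_0\|\le R$. Let $h$ lie on a nontrivial segment of its polygon, with direction $sk_x$, where $s=\pm1$. Then
$$sh(x)\le sf(x)-\gamma\le sf(x)-\delta\le0.$$
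So the norm does not increase along the polygon, and a polygon that reaches $0$ stays there. For $h\ne0$ and $u=h/\|h\|$, the triple $(u,x,s)$ belongs to the compact set
$$Q=\{(u,x,s):su(x)\le(sf(x)-\delta)/R\}.$$
On $Q$ we have $su(x)\le0$. Equality forces $(u,x)\in Z_E$ and $s=\sigma(x)$, and then $sD\phi(u,x)>0$. By compactness there are $M>\max|\phi|$ and $\eta>0$ such that
$$(M-\phi(u))\,su(x)-sD\phi(u,x)\le-\eta\quad\text{on }Q.$$
The left side is the derivative along $sk_x$ of the nonnegative function
$$N(h)=\|h\|\bigl(M-\phi(h/\|h\|)\bigr).$$
Hence the polygon has length at most $BN(f_0)/\eta\le 2BM\|f_0\|/\eta$. Now (1) gives (b). □

**Proposition 2.** *If (L) fails, there is a nonempty compact set $T\subset S$ with the following property. Whenever $g\in H$ and $\langle g,\cdot\rangle$ has a local maximum on $T$ at $u_0$, the polynomial $u_0$ has a root $x\in E$ with $\sigma(x)g(x)\le0$.*

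PROOF. The functions $\sigma D\phi$ form a subspace of $C(Z_E)$ that misses the open cone of strictly positive functions. By the Hahn–Banach theorem, there is a probability measure $\nu$ on $Z_E$ with $\int\sigma D\phi\,d\nu=0$ for all $\phi$. Let $T$ be the projection of its support to $S$.

Suppose that $g$ and $u_0$ violate the property. Add a large multiple of $u_0$ to $g$. This preserves the values of $g$ at the roots of $u_0$, and it makes $u_0$ the unique global maximizer of $\langle g,\cdot\rangle$ on $T$. By compactness, $\sigma(x)g(x)>0$ for all $(u,x)\in Z_E$ with $u$ near $u_0$.

Take $t$ slightly less than $\langle g,u_0\rangle$, and put $\phi(u)=\max\{0,\langle g,u\rangle-t\}^2$. Then
$$\sigma(x)D\phi(u,x)=2\max\{0,\langle g,u\rangle-t\}\,\sigma(x)g(x)$$
is nonnegative on the support of $\nu$, and positive at its points over $u_0$. So its integral is positive, a contradiction. □

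PROOF OF THEOREM 4. By (1), (b) implies (c). By Proposition 1, it remains to construct a divergent run of $A_\delta$ when (L) fails. Let $T$ be as in Proposition 2.

A member of $S$ has fewer than $m$ roots. So, by interpolation and compactness, there is an $\eta>0$ such that for every $u_0\in S$ some $g\in H$ with $\|g\|\le1$ satisfies
$$\sigma(x)g(x)>0\quad\text{whenever }(u,x)\in Z_E\text{ and }\|u-u_0\|\le\eta.\tag{2}$$

Let $\|h_0\|\le1$, $u_0\in T$ and $\varepsilon>0$. We claim that finitely many steps of $A_\delta$ lead from $h_0$ to some $h_1$ such that, for some $u_1\in T$,
$$\|u_1-u_0\|>\eta,\qquad\langle h_1,u_1\rangle\ge\langle h_0,u_0\rangle-3\varepsilon.\tag{3}$$

Let $F$ be the closure of the set of points reachable from $h_0$, including $h_0$. It lies in the unit ball and is mapped into itself by every $P_x$. With $g$ as in (2), choose $(h,u_1)\in F\times T$ maximizing $\langle h+\varepsilon g,u_1\rangle$. Among all maximizers, take one for which $\|h\|$ is least.

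By Proposition 2, $u_1$ has a root $x\in E$ with $\sigma(x)(h+\varepsilon g)(x)\le0$. The slab at $x$ is given by $0\le\sigma(x)h(x)\le2\delta$. If $\sigma(x)h(x)<0$, then $\|P_xh\|<\|h\|$, while $\langle P_xh,u_1\rangle=\langle h,u_1\rangle$ because $u_1(x)=0$. This contradicts the choice of $h$. Hence $\sigma(x)g(x)\le0$, and (2) gives $\|u_1-u_0\|>\eta$. Maximality gives $\langle h,u_1\rangle\ge\langle h_0,u_0\rangle-2\varepsilon$. Any reachable $h_1$ within $\varepsilon$ of $h$ now satisfies (3).

Start with $h_0=u_0\in T$, and apply the claim repeatedly with numbers $\varepsilon_j$ such that $3\sum\varepsilon_j\le\eta^2/32$. We obtain a run through points $h_j$ with
$$\|h_j-u_j\|^2\le2-2\langle h_j,u_j\rangle\le\eta^2/16.$$
Thus $\|h_{j+1}-h_j\|\ge\eta/2$ for all $j$, and the run diverges. □

PROOF OF THEOREM 1. By Proposition 1, it suffices to verify (L) in each of the two cases.

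1° *Let $m\le3$.* Extend $\sigma$ to a continuous function $\mathbb R\to[-1,1]$ with compact support. For $t\in\mathbb R$ and $x\in E$ put
$$c(t,x)=\sigma(t)\sigma(x)\frac{\langle k_t,k_x\rangle}{\|k_t\|\,\|k_x\|}.$$
Then $c(x,x)=1$, and $|c(t,x)|<1$ for $t\ne x$. By compactness there are $\beta,\eta>0$ such that
$$c(t,x)\ge-1+\beta\ \text{ always},\qquad c(t,x)>1-\beta\ \text{ if }|t-x|\le\eta.\tag{4}$$
We may take $\beta<1$. Let $\theta\in C^1(\mathbb R)$ have $\theta'>0$ on $(-\varepsilon,\varepsilon)$ and $\theta'=0$ elsewhere. Define
$$\phi(u)=\int_{\mathbb R}\theta(u(t))\frac{\sigma(t)}{\|k_t\|}\,dt.$$
For $(u,x)\in Z_E$ we have
$$\sigma(x)D\phi(u,x)=\|k_x\|\int_{\mathbb R}\theta'(u(t))\,c(t,x)\,dt.\tag{5}$$

Write $u(t)=u'(x)(t-x)+a(t-x)^2$. If $a=0$, put $J=\mathbb R$. Otherwise let $J$ be a closed half-line that contains $x$ and ends at the vertex of the parabola, and let $t\mapsto t^*$ be the reflection in that vertex. In the second case $u(t)=a(t-x)(t-x^*)$, so in both cases
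$$|u(t)|\ge\max\{|a|(t-x)^2,\ \tfrac12|u'(x)||t-x|\}\qquad(t\in J).$$
The quantity $|a|+|u'(x)|$ is bounded away from zero on $Z$. So we can choose $\varepsilon$, independently of $(u,x)$, such that $t\in J$ and $|u(t)|<\varepsilon$ imply $|t-x|\le\eta$.

Since $u(t^*)=u(t)$, the integral in (5) equals
$$\int_J\theta'(u(t))\,[c(t,x)+c(t^*,x)]\,dt,$$
where the second term is omitted if $a=0$. This is positive by (4).

2° *Let $E$ have empty interior.* Suppose that (L) fails, and take $T$ from Proposition 2. Choose $u_0\in T$ with the least number of roots in $E$, counted with multiplicity. Let $y_1,\dots,y_l$ be its distinct roots in $E$, with multiplicities $\mu_j$. Choose $g=\sum a_jk_{y_j}$ such that $g(y_j)=\sigma(y_j)$ for all $j$.

Take disjoint closed discs $\Delta_j\subset\mathbb C$ centered at the $y_j$. Make them so small that they contain no other root of $u_0$ and that
$$\sigma(x)(g+u_0)(x)>0\quad\text{for }x\in E\cap\textstyle\bigcup_j\Delta_j.\tag{6}$$
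By Rouché's theorem and compactness, there is a closed ball $U$ about $u_0$, of radius $\rho>0$, with the following property. Each $u\in U$ has exactly $\mu_j$ roots in $\Delta_j$, none on its boundary, and no roots in $E\setminus\bigcup\Delta_j$. By the minimality of $u_0$, if $u\in T\cap U$, then all its roots in the $\Delta_j$ belong to $E$.

There are arbitrarily short open real intervals $I_j\subset\Delta_j$ that contain $y_j$ and have endpoints outside $E$. Let $T'$ consist of those $u\in T\cap U$ whose roots in $\Delta_j$ all lie in $I_j$, for every $j$. By continuity of the roots, $T'$ is open and closed in $T\cap U$, and it contains $u_0$. Each $u\in T'$ vanishes somewhere in each $I_j$. So, if the intervals are short enough,
$$|\langle g,u\rangle|=\Bigl|\sum a_ju(y_j)\Bigr|<\rho^2/2\qquad(u\in T').$$

Let $u_1$ maximize on $T'$ the function
$$\langle g+u_0,u\rangle=1+\langle g,u\rangle-\tfrac12\|u-u_0\|^2.$$
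Its value at $u_0$ is $1$, so $\|u_1-u_0\|<\rho$. Therefore $u_1$ is a local maximizer on $T$. But (6) holds at every root of $u_1$ in $E$, contrary to Proposition 2. □

## 3 Proof of Theorem 3

PROOF OF THEOREM 3(i). Choose $\phi$ with $|D\phi-f|<\gamma$ on $Z$. By compactness there is an $\eta>0$ such that this inequality holds whenever $|u(x)|\le\eta$. Choose $R$ with $\eta R>\|f\|_\infty+\max|D\phi|$. For $h\ne0$ put $u=h/\|h\|$ and $V(h)=\|h\|-\phi(u)$. Then
$$\langle\nabla V(h),k_x\rangle=\frac{h(x)-D\phi(u,x)}{\|h\|}.$$

Let $\|h\|\ge R$, and let $h$ lie on a segment of the polygon with direction $-k_x$, so that $h(x)\ge f(x)+\gamma$. If $|u(x)|\le\eta$, then $h(x)>D\phi(u,x)$. Otherwise $|h(x)|>\eta R$; as $h(x)\ge-\|f\|_\infty$, we get $h(x)>\eta R>D\phi(u,x)$. The direction $+k_x$ is symmetric.

So $V$ decreases along the polygon wherever $\|h\|\ge R$. Hence $\|f_n\|\le\max\{R,\|f_0\|\}+2\max|\phi|$. □

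For the converse we show that no convex set is close to being invariant.

**Proposition 3.** *Let $\gamma<\gamma_*$. There is a $c>0$ with the following property. If $R\ge1$ and $K$ is a nonempty compact convex subset of $\{h:\|h\|\le R\}$, then $\operatorname{dist}(P_xz,K)\ge c/R$ for some $z\in K$ and $x\in[0,1]$.*

PROOF. Put $r=(\gamma_*-\gamma)/4$. A polynomial that interpolates $f$ at the roots of $u_0\in S$ in $[0,1]$ is within $r$ of $f$ at the roots in $[0,1]$ of all $u$ near $u_0$. A partition of unity therefore gives a smooth map $p:S\to H$ with
$$|p(u)(x)-f(x)|\le r\quad\text{on }Z.$$

Let $\varepsilon=a/R$, where $a>0$ will be independent of $K$ and $R$. Put $h(u)=p(u)+u/\varepsilon$, and let $z(u)$ be the point of $K$ nearest to $h(u)$. The squared distance from $K$ is a $C^1$ function whose gradient at $h(u)$ is $2(h(u)-z(u))$. Hence
$$\phi(u)=\langle u,p(u)\rangle-\frac\varepsilon2\operatorname{dist}(h(u),K)^2$$
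belongs to $C^1(S)$. Its derivative along a tangent vector $w$ is
$$\langle z(u),w\rangle+\varepsilon\langle z(u)-p(u),\,p'(u)w\rangle.$$
So, for small $a$, we have $|D\phi(u,x)-z(u)(x)|\le r$ on $Z$.

By the definition of $\gamma_*$, there is $(u,x)\in Z$ such that $z=z(u)$ satisfies $|z(x)-f(x)|\ge\gamma+3r$. By symmetry assume $z(x)\ge f(x)+\gamma+3r$. Then $P_xz=z-tk_x$ with $t\ge3r/B^2$. For $h=h(u)$ we have $h(x)=p(u)(x)\le f(x)+r$, so
$$\langle h-z,P_xz-z\rangle=t(z(x)-h(x))\ge6r^2/B^2.$$
On the other hand, $\langle h-z,y-z\rangle\le0$ for all $y\in K$, and $\|h-z\|\le CR$ with $C$ independent of $K$ and $R$. Thus $\operatorname{dist}(P_xz,K)\ge6r^2/(B^2CR)$. □

PROOF OF THEOREM 3(ii). A step changes only the component along $k_x$, and after the step that component has length at most $(\|f\|_\infty+\gamma)/b$. So $\|f_{n+1}\|^2\le\|f_n\|^2+C$, which gives the upper bound.

For the lower bound, let $F_j$ be the compact set of points reachable from $0$ in at most $j$ steps. Let $R_n=\max\{\|h\|:h\in F_n\}$, and form the Minkowski averages
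$$K=\frac1n\sum_{j=0}^{n-1}\operatorname{conv}F_j,\qquad K'=\frac1n\sum_{j=1}^{n}\operatorname{conv}F_j.$$
Then $K\subset K'$. Since $F_0=\{0\}$, every point of $K'$ is within $R_n/n$ of $K$.

We check that $P_xK\subset K'$. Let $z\in K$ lie outside the slab, say $z(x)>f(x)+\gamma$. Write $z$ as an average of convex combinations of points of $F_0,\dots,F_{n-1}$. Apply $P_x$ to those of these points whose value at $x$ exceeds $f(x)+\gamma$. This produces $z'=z-tk_x\in K'$ with $z'(x)\le f(x)+\gamma$. Hence $P_xz\in[z,z']\subset K'$.

Proposition 3 now gives $R_n/n\ge c/\max\{1,R_n\}$. So $R_n\ge\sqrt{cn}$ for large $n$, and some string of $j\le n$ inputs carries $0$ to a point of at least this norm. Precede that string by $n-j$ repetitions of the input $0$; these take $f_0$ to $f_0$ or to $P_0f_0$. By nonexpansiveness, $\|f_n\|\ge\sqrt{cn}-C$. Choose $x_n$ where $|f_n|$ is largest. The lower bound follows, because all norms on $H$ are equivalent.

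Finally, let the inputs be random with distribution $\lambda$, and fix $M$. Some finite string carries $0$ to a point of norm $>2M$, and so do all nearby strings. Almost surely one of these occurs among the inputs, between times $n$ and $n'$ say. Nonexpansiveness then gives $\|f_n\|+\|f_{n'}\|>2M$. Thus $\sup\|f_n\|=\infty$ almost surely.

By compactness of $S$, there is an $\eta>0$ such that $\lambda\{x:|u(x)|\ge\eta\}\ge\eta$ for all $u\in S$. So, given the past, $|f_n(x_n)|\ge\eta\|f_n\|$ with probability at least $\eta$. For each $M$, apply the conditional Borel–Cantelli lemma to the infinitely many times at which $\|f_n\|>M$. It shows that $\sup|e_n|=\infty$ almost surely. □

## 4 Counter-examples to summability

By a *loop* we mean a closed curve $u(t)$ in $S$ consisting of finitely many smooth arcs, on each of which
$$\dot u(t)=s\,k_{x(t)}.$$
Here $s=\pm1$ is constant on the arc, and $x(t)\in(0,1)$ is a simple root of $u(t)$ that depends smoothly on $t$. For every $\phi$ we have $\oint sD\phi(u(t),x(t))\,dt=0$. Therefore
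$$\oint s\,f(x(t))\,dt\le\gamma_*(f)\oint dt.\tag{7}$$

We will obtain loops from walks on the integers. Let $d=m-1\ge2$. A *balanced walk* starts at $0$ and makes steps $s_1,\dots,s_L\in\{\pm1\}$ that carry labels $j_1,\dots,j_L\in\{1,\dots,d\}$. We require that every label occur, and that it occur equally often with both signs. Let $J_i$ be the closed unit interval crossed by the $i$-th step.

**Proposition 4.** *For every balanced walk there is a loop with $L$ arcs, the $i$-th of sign $s_i$, such that the ranges of $x(t)$ on the arcs $i$ and $i'$ are disjoint unless $j_i=j_{i'}$ and $J_i\cap J_{i'}\ne\emptyset$. The ratios of the durations of the arcs can be made arbitrarily close to $1$.*

PROOF. Put $g_0=\|k_{1/2}\|^2$. Choose distinct $a_1,\dots,a_d\in(0,1)$ so close to $1/2$ that every entry of the matrix $G=(k_{a_l}(a_j)/g_0)$ is within $1/(4L)$ of $1$. This matrix is a multiple of a Gram matrix of independent vectors, so it is invertible. Denote its columns by $G_1,\dots,G_d$.

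The polygonal path in $\mathbb R^d$ that starts at $0$ and has successive edges $s_iG_{j_i}$ is closed, because the walk is balanced. On its $i$-th edge, every coordinate is within $1/4$ of $J_i$.

Let $u_*\in S$ have the roots $a_1,\dots,a_d$. Near $u_*$, the roots $y_1(u),\dots,y_d(u)$ are smooth coordinates on $S$. Along the tangent field $k_{y_l(u)}$ they satisfy $\dot y_j=-k_{y_l}(y_j)/u'(y_j)$. Rescale them by
$$\xi_j=-\frac{u_*'(a_j)(y_j-a_j)}{\varepsilon g_0}.$$
In these coordinates the field $\varepsilon k_{y_l(u)}$ has components
$$\dot\xi_j=\frac{u_*'(a_j)}{u'(y_j)}\cdot\frac{k_{y_l}(y_j)}{g_0}.$$
On bounded sets of $\xi$ it extends smoothly to $\varepsilon=0$, where it is the constant field $G_l$.

Starting from $\xi=0$, follow the fields $s_i\varepsilon k_{y_{j_i}(u)}$ in order, for times $t_i$. When $\varepsilon=0$ and all $t_i=1$, we get the closed path above. Let one $t_i$ vary for each label. At that point, the derivative of the endpoint with respect to these $d$ times has columns $\pm G_l$, so it is invertible.

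The implicit function theorem now gives closed curves for all small $\varepsilon>0$. As $\varepsilon\to0$, we have $t_i\to1$, and the curves converge uniformly to the path. After a rescaling of time they are loops.

For small $\varepsilon$, the coordinate $\xi_{j_i}$ stays within $1/3$ of $J_i$ on the $i$-th arc. Disjoint intervals $J_i$ are at distance at least $1$, and roots with different labels stay near different points $a_j$. This proves the disjointness. □

PROOF OF THEOREM 2. Here $d\ge3$. Walk up from $0$ to $2d$ with labels $1,1,2,2,\dots,d,d$, and then walk back down. Give the downward step across $[i-1,i]$ the label of the upward step across $[i'-1,i']$, where $i'\equiv i+d\pmod{2d}$.

This walk is balanced. An upward and a downward step with the same label cross intervals whose indices differ by at least $d-1\ge2$, so those intervals are disjoint.

Take the loop from Proposition 4. Let $E^+$ and $E^-$ be the unions of the ranges of $x(t)$ over its positive and negative arcs. These are disjoint compact sets. Choose $f\in C^\infty[0,1]$ with $|f|\le1$ and with $f=\pm1$ on a neighborhood of $E^\pm$. By (7),
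$$1\le\gamma_*\le\delta\le\|f\|_\infty=1.\tag{8}$$
We start our runs at $f_0=u(0)$. Subtracting $u(0)$ from $f$ and $f_0$ at the end gives the normalization in the theorem.

Let $\gamma=1+r$, with $r\ge0$ small. Divide each arc into $N$ pieces of equal duration. Consider one piece $[t,t']$, of sign $s$ and duration $\Delta$. Since $x(t')$ is a simple root, there is an input $y=x(t')+O(r)$ with
$$u(t')(y)=-sr,\qquad f(y)=s.$$
All estimates here are uniform along the loop. The slab at $y$ is given by $-r\le sh(y)\le2+r$. Hence
$$P_y\bigl(u(t')-s\Delta k_y\bigr)=u(t'),\qquad u(t)=u(t')-s\Delta k_y+O(\Delta^2+r\Delta).$$
Nonexpansiveness gives, for every $h\in H$,
$$\|P_yh-u(t')\|\le\|h-u(t)\|+C(\Delta^2+r\Delta).$$
Using these inputs in order, we make one *lap* of $LN$ steps. It increases the distance between the run and the corresponding point of the loop by at most $C'(1/N+r)$.

Let $\rho$ be the distance between the ends of the first arc. It is positive, because $x(t)$ is strictly monotone on that arc. As long as the accumulated distance from the loop is at most $\rho/4$, each lap contains two points of the run at distance at least $\rho/2$. By (1), each such lap contributes at least $b\rho/2$ to $\sum v_n$.

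For (ii), take $N=\lceil1/r\rceil$. For small $r$ we can then make at least $\rho/(16C'r)$ such laps.

For (i), take $r=0$ and use $N_j=\lceil Aj\log^2(j+1)\rceil$ in the $j$-th lap. Choose $A$ so large that $C'\sum1/N_j\le\rho/4$. Then the run follows the loop forever and does not converge. For $1\le\alpha<2$, Hölder's inequality gives
$$\sum_nv_n^\alpha\ge(b\rho/2)^\alpha\sum_j(LN_j)^{1-\alpha}=\infty.$$
The case $\alpha<1$ follows from the case $\alpha=1$. □

## 5 Proof of Theorem 5

PROOF OF (i). Here $S$ is a circle. The polynomials $u\in S$ with a root in $[0,1]$ form a proper closed subset of $S$. On this subset the root $x(u)$ is unique and continuous, and $k_{x(u)}$ is a nonzero tangent vector. So the equation $D\phi=f$ on $Z$ prescribes a continuous derivative of $\phi$ on that subset. Extend this derivative to a continuous function on $S$ with integral zero, and integrate. □

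PROOF OF (iii). For $m\ge4$, use (8). For $m=3$, Theorems 1 and 4 give $\gamma_*<\delta$ for all $f\notin H$. To approach equality, consider the following balanced walk.

1° Repeat $N$ times on $[0,1]$: up with label 1, down with label 2.

2° Make two steps up with label 1.

3° Repeat $N$ times on $[2,3]$: up with label 2, down with label 1.

4° Make two steps down with label 1.

Among the $4N$ steps in 1° and 3°, steps with the same label and opposite signs cross disjoint intervals. Take the loop from Proposition 4, and a continuous $f$ with $|f|\le1$ such that $f(x(t))=s$ on these $4N$ arcs. Then $\delta\le1$. By (7), we can make $\gamma_*$ exceed any number smaller than $(4N-4)/(4N+4)$. Now let $N\to\infty$. □

PROOF OF (ii). Only the lower bound needs proof. Let $w$ be a monic polynomial of degree $m-3$ whose roots are simple and lie in $[0,1]$. Let $W=\{x\in[0,1]:w(x)\ne0\}$. For $x,y\in W$ put
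$$w_x(t)=(t-x)w(t),\qquad q(t)=(t-x)(t-y)w(t),\qquad u=q/\|q\|.$$
If $\Pi$ is the orthogonal projection onto $u^\perp$, then
$$\partial_xu=-\Pi w_y/\|q\|,\qquad\partial_yu=-\Pi w_x/\|q\|.$$
The function $\Gamma(x,y)=\langle\Pi w_x,\Pi w_y\rangle$ is rational and is positive on the diagonal. In particular, it is nonzero almost everywhere.

For $x\ne y$, the polynomial $u$ has $m-1$ distinct roots $t_j$, and the $k_{t_j}$ form a basis of $u^\perp$. Thus $du=\sum k_{t_j}\omega_j$, where the $\omega_j$ are smooth 1-forms in $(x,y)$. Let $p$ be the polynomial of degree $<m-1$ that interpolates $f$ at the $t_j$, and put
$$\omega=\langle p,du\rangle=\sum f(t_j)\,\omega_j.$$
For every $\phi$, the form $\sum D\phi(u,t_j)\,\omega_j=d(\phi\circ u)$ is exact. Hence
$$\Bigl|\oint_{\partial Q}\omega\Bigr|\le C\gamma_*(f)\tag{9}$$
for all rectangles $Q$ in a fixed compact subset of $\{(x,y)\in W^2:x\ne y\}$. In this proof, constants do not depend on $f$.

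1° *We have*
$$|f(x)-f(x')|\le C\gamma_*(f)+C|x-x'|\,\|f\|_\infty\qquad(x,x'\in[0,1]).\tag{10}$$

The Lagrange polynomial for the node $x$ is $w_y/w_y(x)$. So the coefficient of $f(x)\,dy$ in $\omega$ is
$$A(x,y)=-\frac{\Gamma(x,y)}{\|q\|\,w_y(x)}.$$
Given $a\in[0,1]$, choose $w$ with $w(a)\ne0$. Since $\Gamma(a,a)>0$, there are disjoint nondegenerate compact intervals $I,J\subset W$ such that $I$ is a neighborhood of $a$ in $[0,1]$ and $A\ne0$ on $I\times J$.

For $x<x'$ in $I$, the integral of $\omega$ around $[x,x']\times J$ equals
$$(f(x')-f(x))\int_JA(x,y)\,dy+O\bigl(|x-x'|\,\|f\|_\infty\bigr).$$
By (9), this proves (10) on $I$. Finitely many such intervals cover $[0,1]$, and (10) follows.

2° *A Lipschitz function $f$ with $\gamma_*(f)=0$ belongs to $H$.*

Fix $w$. After subtracting a member of $H$, we may assume that $f$ vanishes at the roots of $w$. The function $g=f/w$ is locally Lipschitz on $W$. In the notation of divided differences,
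$$p(t)=w(t)\bigl(g(x)+g[x,y](t-x)\bigr),$$
and almost everywhere
$$\partial_xp=g[x,x,y]\,w_y,\qquad\partial_yp=g[x,y,y]\,w_x.$$
By (9) and Green's theorem, almost everywhere
$$0=\langle\partial_xp,\partial_yu\rangle-\langle\partial_yp,\partial_xu\rangle=-\frac{\Gamma(x,y)}{\|q\|}\,(x-y)\,g[x,x,y,y].$$

So, for almost every $y$, the locally Lipschitz function $x\mapsto g[x,y,y]$ has derivative zero almost everywhere on $W\setminus\{y\}$. On each component of that set, therefore,
$$g(x)=g(y)+g'(y)(x-y)+\text{const}\cdot(x-y)^2.$$
One such $y$ shows that $g$ agrees on some interval with a polynomial $g_1$ of degree at most 2. For any other such $y$, the displayed polynomial must be $g_1$ on a component meeting that interval, so $g(y)=g_1(y)$. Hence $f=wg_1\in H$.

3° Suppose that no $\kappa>0$ exists. Then there are continuous functions $f^{(n)}$ with
$$\|f^{(n)}\|_\infty=\delta(f^{(n)})=1,\qquad\gamma_*(f^{(n)})\to0.$$
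By (10) they are equicontinuous, and a subsequence converges uniformly to a Lipschitz function $f$. Both $\delta$ and $\gamma_*$ are continuous in the uniform norm. So $\delta(f)=1$ and $\gamma_*(f)=0$, contrary to 2°. □
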